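# The Turn-Rate Cost of Making a Circular Geofence Concentric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-speed unicycle can be steered to a circular orbit inside an off-center circular geofence by first making the two circles concentric. The constraint on position then becomes rotationally symmetric, but a turn-rate limit $k$ also constrains the heading. Consider the poses between the circles from which a tightest turn fits inside the geofence. The cost of a transformation is the least turn rate that keeps safe some rotationally symmetric set containing these poses. We compute this cost for the Möbius transformation, and its infimum over all diffeomorphisms of the region between the circles, whenever $k$ suffices to follow the orbit. At a fixed offset, the Möbius cost grows inversely with the gap between the circles. The optimal cost equals $k$ outside an explicit interval, and equals the right endpoint inside it. Below the interval, an optimal transformation is given by an elliptic integral from the zigzag theorem. For a stated range of offsets and limits, it yields a barrier Lyapunov controller whose turn rate stays bounded as the gap closes. For smooth noncircular orbits around the center of the geofence, and below the same threshold, we relate the optimal cost to mode locking of a circle map.

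**Index Terms.** Geofencing, unicycle robot, turn-rate limit, Möbius transformation, Poncelet porism, rotation number.

## I. Introduction

Symmetry simplifies constrained control design. When the desired orbit and the geofence are concentric circles, a barrier Lyapunov function (BLF) [1] with one constant margin confines a unicycle robot [2]. A related design applies to polar curves [3].

Singh and Jain [4] reduced nonconcentric circles to concentric ones by a Möbius transformation, and later extended the method to teams [5]. The design in [4] guarantees safety on a set of initial poses that is rotationally symmetric in the transformed plane. The turn rate is not limited in advance, but estimated afterwards.

With a prescribed turn-rate limit, a robot near the geofence is safe only for certain headings. Symmetrizing the positions need not symmetrize these headings. A symmetric guarantee that covers an easy pose must then cover its rotated copies, which may require much sharper turns. This paper determines the resulting loss and how much of it a better transformation can remove. To our knowledge, no bound over all transformations has been given for this problem.

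Three ingredients come from earlier work. Safety tests based on tightest turns are familiar; see [6] for bounded-curvature reachability in convex polygons and [7] for the exact safe set of a half-plane. Our elliptic integral is the invariant measure of Black, Howland and Howland for the zigzag theorem [8], a relative of Poncelet's porism [9]. Straightening a boundary by reparametrizing two characteristic coordinates is Moore's method for a cavity with a moving mirror [10], a problem that de la Llave and Petrov studied through circle maps [11]. The new steps are to recognize this structure in the safe headings of a unicycle and to prove matching lower bounds.

*Summary of Contributions:* Let the orbit have radius $1$, let the geofence have radius $\mu$, and let their centers be $\lambda$ apart. Take unit speed and a turn-rate limit $k\ge1$.

1. The Möbius transformation, like every conformal one, costs exactly $\mu^{-1}+N(k-\mu^{-1})$. The explicit factor $N$ diverges as the gap closes at fixed $\lambda$ (Theorem 2).
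2. Over all transformations of the region between the circles, the optimal cost is $k$ outside an explicit interval $[k_-,k_+]$, and $k_+$ inside it (Theorem 1).
3. A lossless transformation of the entire disc exists exactly when $k<2/\mu$ or $k>k_+$ (Theorem 3).
4. For fixed $\lambda<1$ and $1<k<(1+\lambda)/(2\lambda)$, an explicit BLF controller covers the required poses with a turn-rate bound that is uniform as the gap closes (Theorem 4).
5. For a smooth orbit surrounding the center of the geofence, with curvature at most $k<k_-$, the optimal cost is the right endpoint of a level set of a rotation number, provided that endpoint is below $k_-$ (Theorem 5).

*Paper Structure:* Section II recalls circle maps. Section III states the problem and its solution. Section IV proves lower bounds, and Section V constructs the transformations that match them. Section VI designs the controller. Sections VII and VIII treat noncircular orbits and examples, and Section IX concludes. Two technical proofs are in the appendices.

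*Preliminaries:* We identify the plane with $\mathbb C$ and write $\langle z_1,z_2\rangle=\Re(\bar z_1z_2)$. A *pose* is a pair $(r,\theta)$, and its *reverse* is $(r,\theta+\pi)$. A $C^1$ diffeomorphism $F$ acts on poses by $(r,\theta)\mapsto(F(r),\arg DF(r)e^{i\theta})$. This action commutes with reversal. We use Whitney's theorem [12] that a smooth function that is even in one variable is a smooth function of the square of that variable and of the remaining variables.

## II. A Review of Circle Maps

A *lift* is an increasing homeomorphism $T$ of $\mathbb R$ with $T(s+2\pi)=T(s)+2\pi$. We call it *smooth* if it is $C^\infty$ and $T'>0$. Its rotation number is $\nu(T)=\lim_{n\to\infty}T^n(s)/(2\pi n)$. This number is independent of $s$, is invariant under conjugation by lifts, and is continuous and nondecreasing in $T$ [13, Ch. 11]. It satisfies

$$\min_s\,(T(s)-s)\le 2\pi\nu(T)\le\max_s\,(T(s)-s).\tag{1}$$

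A number $\nu$ is *Diophantine* if there are $c,\sigma>0$ such that $|\nu-j/n|\ge cn^{-2-\sigma}$ for all integers $j$ and $n\ge1$. Such numbers are dense.

**Lemma 1 (Herman–Yoccoz [14], [15]).** *If a smooth lift $T$ has a Diophantine rotation number $\nu$, then $u\circ T=u+2\pi\nu$ for some smooth lift $u$.*

Lemma 1 is needed only for noncircular orbits.

## III. System Model and Problem Description

### A. System Model

After rescaling time, the robot obeys

$$\dot r=e^{i\theta},\qquad \dot\theta=\omega,\tag{2}$$

with a measurable input $\omega$. Unlike [4], we place the origin at the center of the geofence $\mathcal C':|z|=\mu$. The orbit is $\mathcal C:|z-\lambda|=1$, where $\lambda>0$ and the *gap* $\varepsilon=\mu-1-\lambda$ is positive. Let $\mathcal A$ be the closed region between the circles.

A pose is *$k$-viable* if some input with $|\omega|\le k$ keeps $|r(t)|<\mu$ for all $t\ge0$. For $k>1/\mu$, put

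$$R=1/k,\qquad a=\mu-R,\qquad P=a^2-R^2=\mu(\mu-2R).$$

Write $y=\langle ir,e^{i\theta}\rangle$. The poses whose tightest left or right turning circle lies strictly inside $\mathcal C'$ form the sets

$$\mathcal S_k^\pm=\{|r\pm iRe^{i\theta}|<a\}=\{\pm2Ry>|r|^2-P\}.\tag{3}$$

Let $\mathcal S_k=\mathcal S_k^+\cup\mathcal S_k^-$, and let $\mathcal S_k(\mathcal A)$ be its part with $r\in\mathcal A$.

A pose with $|r|<\mu$ is tangent to two circles that touch $\mathcal C'$ internally. Their curvatures are $2(\mu\mp y)/(\mu^2-|r|^2)$. Hence, among such poses,

$$\mathcal S_k=\{Q<k\},\qquad Q(r,\theta)=\frac{2(\mu-|y|)}{\mu^2-|r|^2}.\tag{4}$$

**Lemma 2 (Safe poses).** *Let $k>1/\mu$.*

*(a) A pose belongs to $\mathcal S_k$ if and only if it and its reverse are both $k$-viable.*

*(b) If $k\ge1$, the robot can reach $\mathcal C$ tangentially from every pose of $\mathcal S_k$, with $|\omega|\le k$ and $|r|<\mu$ throughout.*

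*Proof.* See Appendix A. ∎

Thus $\mathcal S_k$ is the union of all motions that respect both constraints for all $t\in\mathbb R$.

### B. Problem Description

**Definition 1 (Uniform sets).** A *concentric transformation* is a $C^1$ diffeomorphism $F$ of $\mathcal A$ onto a closed round annulus centered at $0$. Put $\Phi_\tau=F^{-1}\circ(e^{i\tau}F)$. A set of poses over $\mathcal A$ is *uniform* if every $\Phi_\tau$ preserves it. We call $F$ *lossless* if $\mathcal S_k(\mathcal A)$ is uniform.

The set certified in [4] has the form $|\rho+i\sigma e^{i\gamma}|<\delta_T$, where $(\rho,\gamma)$ is the transformed pose and $\sigma,\delta_T$ are constants. Its part over $\mathcal A$ is uniform. The same holds for the sublevel sets of any BLF that is rotation invariant in the transformed plane.

**Problem 1 (Cost of a transformation).** Let $K_F(k)$ be the infimum of all $K>1/\mu$ for which some uniform set of $K$-viable poses contains $\mathcal S_k(\mathcal A)$. Determine $K^*(k)=\inf_FK_F(k)$.

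No particular controller appears in this definition. A lower bound on $K_F$ therefore applies to every controller with such a uniform guarantee, including discontinuous and dynamic ones.

The smallest uniform set containing $\mathcal S_k(\mathcal A)$ is $\bigcup_\tau\Phi_\tau\mathcal S_k(\mathcal A)$, which is closed under reversal. By Lemma 2(a), its poses are all $K$-viable exactly when it lies in $\mathcal S_K$. Consequently,

$$K_F(k)=\sup\{Q(\Phi_\tau X):X\in\mathcal S_k(\mathcal A),\ \tau\in\mathbb R\}.\tag{5}$$

The cost is nondecreasing in $k$. Since $Q$ takes every value above $1/\mu$ near $\mathcal C'$, we have $K_F(k)\ge k$, with equality if $F$ is lossless.

Define

$$d_-=\max\{1-\lambda,0\},\qquad d_+=1+\lambda,\qquad k_\pm=\frac{2\mu}{\mu^2-d_\pm^2}.\tag{6}$$

**Theorem 1 (Optimal cost).** *For every $k\ge1$,*

$$K^*(k)=\begin{cases}k,&k<k_-,\\ k_+,&k_-\le k\le k_+,\\ k,&k>k_+.\end{cases}$$

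*In the first and last cases, a $C^\infty$ lossless transformation exists.*

The proof is completed in Section V-C.

## IV. Lower Bounds on the Turn Rate

### A. The Möbius Transformation

Up to a constant factor, the two transformations of [4] are $f(z)=(z-z_1)/(z-z_2)$ and $1/f$. The positive real numbers $z_1,z_2$ are symmetric with respect to both circles, so

$$z_1z_2=\mu^2,\qquad z_1+z_2=(\mu^2+\lambda^2-1)/\lambda.$$

A conformal bijection between round annuli centered at $0$ has the form $w\mapsto cw^{\pm1}$. All conformal concentric transformations therefore have the same uniform sets and the same cost.

**Theorem 2 (Möbius cost).** *For every $k\ge1$,*

$$K_f(k)=\frac1\mu+N\Big(k-\frac1\mu\Big),\qquad N=\frac{(\mu+\lambda)^2-1}{(\mu-\lambda)^2-1}.\tag{7}$$

*For fixed $\lambda$, $N\sim2\lambda(1+\lambda)/\varepsilon$ as $\varepsilon\to0$.*

*Proof.* The circle of curvature $c>1/\mu$ that touches $\mathcal C'$ internally at $\zeta$ has the equation

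$$\frac{\mu^2-|z|^2}{|\zeta-z|^2}=\mu c-1.$$

Each $\Phi=\Phi_\tau$ is a Möbius automorphism of the disc, so

$$\mu^2-|\Phi(z)|^2=|\Phi'(z)|(\mu^2-|z|^2),$$

$$|\Phi(\zeta)-\Phi(z)|^2=|\Phi'(\zeta)|\,|\Phi'(z)|\,|\zeta-z|^2.$$

Passing to the image circle thus multiplies $\mu c-1$ by $|\Phi'(\zeta)|^{-1}=|f'(\Phi(\zeta))|/|f'(\zeta)|$. The maps $\Phi_\tau$ act transitively on $\mathcal C'$, and $|f'|$ is proportional to $|z-z_2|^{-2}$. The largest multiplier is therefore

$$\frac{(z_2+\mu)^2}{(z_2-\mu)^2}=\frac{z_1+z_2+2\mu}{z_1+z_2-2\mu}=N.$$

With (4) and (5), this proves the upper bound in (7).

For the lower bound, choose $\zeta$ and $\tau$ that attain $N$, and let $1/\mu<c<k$. Poses along the circle of curvature $c$, close to $\zeta$, belong to $\mathcal S_k(\mathcal A)$. Their images lie on a circle of curvature $\mu^{-1}+N(c-\mu^{-1})$. This curvature equals $Q$ near the contact point, because the larger of the two tangent-circle curvatures diverges there. Now let $c\uparrow k$. ∎

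### B. Arbitrary Transformations

**Lemma 3 (Universal lower bound).** *If $k\ge\max\{1,k_-\}$, every concentric transformation satisfies $K_F(k)\ge k_+$.*

*Proof.* Choose $z_0\in\mathcal A$ with $|z_0|=d_-$. If $z_0\ne0$, every nonradial heading at $z_0$ has $Q<k_-\le k$. If $z_0=0$, then $\lambda\ge1$, and every heading has $Q=2/\mu<1\le k$. In both cases, $\mathcal S_k$ contains a dense set of headings at $z_0$.

An invertible linear map takes a dense set of directions to a dense set. By (5) and continuity, $Q\le K_F(k)$ for every heading at $\Phi_\tau(z_0)$. A heading with $y=0$ gives

$$K_F(k)\ge\frac{2\mu}{\mu^2-|\Phi_\tau(z_0)|^2}\qquad\text{for all }\tau.$$

Up to orientation, the loop $\tau\mapsto\Phi_\tau(z_0)$ is homotopic to $\mathcal C$ in $\mathcal A$. It winds around every point inside $\mathcal C$, so it contains a point of modulus at least $1+\lambda$. ∎

Since $k_+>1/\varepsilon$, no transformation avoids a cost of order $1/\varepsilon$ in this range.

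## V. Construction of a Lossless Transformation

In Sections V-A and V-B we allow a more general orbit. Definition 1, Problem 1 and (5) apply to it without change.

**Assumption 1.** The orbit $\mathcal C$ is a $C^\infty$ simple closed curve in $|z|<\mu$ that surrounds the origin. Its largest absolute curvature is $k_0$. With $d_-=\min_{\mathcal C}|z|$ and $k_-=2\mu/(\mu^2-d_-^2)$, the limit satisfies $k_0\le k<k_-$.

The curvature at a point farthest from the origin shows that $k_0>1/\mu$. A circular orbit satisfies Assumption 1 whenever $1\le k<k_-$, because $\lambda\ge1$ would give $k_-=2/\mu<1$.

### A. Coordinates from the Tightest Turns

Put $\varrho_0=\sqrt P$ if $P\ge0$, and $\varrho_0=R-a$ if $P<0$. Define the band $\mathcal B=\{\varrho_0<|z|\le\mu\}$.

By Lemma 2(a), the tangent poses of $\mathcal C$ belong to $\mathcal S_k$. Hence $d_->R-a$ by (3). Also, $k<k_-$ means $d_-^2>P$. It follows that $\mathcal A\subset\mathcal B$.

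For $r=\varrho e^{i\phi}\in\mathcal B$, consider the triangle with sides $\varrho,a,R$. Let $\Delta$ and $\beta$ be its angles opposite $R$ and $a$, respectively. Then

$$\cos\Delta=\frac{\varrho^2+P}{2a\varrho},\qquad \cos\beta=\frac{\varrho^2-P}{2R\varrho}>0,\qquad a\sin\Delta=R\sin\beta.\tag{8}$$

The first identity is equivalent to

$$1-\cos\Delta=\frac{(\mu-\varrho)(2R-\mu+\varrho)}{2(\mu-R)\varrho}.\tag{9}$$

The derivative of $\cos\Delta$ with respect to $\varrho$ is $R\cos\beta/(a\varrho)>0$. Thus $(\phi,\Delta^2)$ are smooth coordinates on $\mathcal B$, including at $\mathcal C'$, where $\Delta=0$. The range of $\Delta$ is $[0,\Delta_0)$, where $\Delta_0=\pi$ if $P<0$ and $\Delta_0=\arccos(\sqrt P/a)$ otherwise. Write $\varrho=\Lambda(\Delta)$ for the inverse function, and set

$$\xi=\phi-\Delta,\qquad\eta=\phi+\Delta.$$

We regard these as real coordinates on the universal cover of $\mathcal B$. The two circles of radius $R$ through $r$ that touch $\mathcal C'$ internally have centers $ae^{i\xi}$ and $ae^{i\eta}$.

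**Lemma 4 (Safety as monotonicity).** *Over the interior of $\mathcal B$, a pose lies in $\mathcal S_k^+$ exactly when $\dot\xi,\dot\eta>0$. It lies in $\mathcal S_k^-$ exactly when $\dot\xi,\dot\eta<0$.*

*Proof.* Write $\theta=\phi+\pi/2+\chi$ with $|\chi|\le\pi$. Then $\dot\varrho=-\sin\chi$ and $\dot\phi=\cos\chi/\varrho$. By (8), $d\Delta/d\varrho=-\cot\beta/\varrho$. Hence

$$\dot\xi=\frac{\sin(\beta-\chi)}{\varrho\sin\beta},\qquad\dot\eta=\frac{\sin(\beta+\chi)}{\varrho\sin\beta}.$$

Both are positive exactly when $|\chi|<\beta$. Since $y=\varrho\cos\chi$, this is the condition for $\mathcal S_k^+$ in (3). Reversal gives the second statement. ∎

Along $\mathcal C$, traversed anticlockwise, both $\xi$ and $\eta$ gain $2\pi$ per lap. By Lemma 4, their derivatives never vanish, so they are positive. Thus $\mathcal C$ is a polar graph with equation $\eta=T_k(\xi)$ for a smooth lift $T_k$. On each ray, $\eta-T_k(\xi)$ increases with $\Delta$. Therefore

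$$\mathcal A=\{\xi\le\eta\le T_k(\xi)\}.\tag{10}$$

### B. Mapping to the Concentric Problem

**Lemma 5 (From a conjugacy to a transformation).** *Under Assumption 1, suppose that a smooth lift $u$ satisfies $u\circ T_k=u+2\delta$ for a constant $\delta$. Define*

$$F(r)=\Lambda(h)e^{i\psi},\qquad\psi=\frac{u(\eta)+u(\xi)}2,\qquad h=\frac{u(\eta)-u(\xi)}2.\tag{11}$$

*Then $F$ is a $C^\infty$ diffeomorphism of $\mathcal A$ onto $\mathcal A'=\{\Lambda(\delta)\le|w|\le\mu\}$, and it maps $\mathcal S_k(\mathcal A)$ onto $\mathcal S_k(\mathcal A')$. In particular, $F$ is lossless.*

*Proof.* We have $2\delta=2\pi\nu(T_k)$, and $T_k(\xi)-\xi=2\Delta$ on $\mathcal C$. By (1), $0<\delta<\Delta_0$, so $\Lambda$ is defined on $[0,\delta]$.

In the coordinates $(\xi,\eta)$, the map is $(\xi,\eta)\mapsto(u(\xi),u(\eta))$. It takes (10) bijectively onto $\{0\le\eta-\xi\le2\delta\}$ and commutes with the shift by $(2\pi,2\pi)$. Hence $F:\mathcal A\to\mathcal A'$ is a bijection.

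Both $\psi$ and $h^2$ are smooth and even in $\Delta$, so they are smooth in $(\phi,\Delta^2)$. Their Jacobian in these coordinates is $u'(\xi)u'(\eta)h/\Delta$. It is positive, with limit $u'(\phi)^3$ at $\Delta=0$. Thus $F$ is a diffeomorphism up to the boundary.

Finally, $u'>0$, so $F$ preserves the signs of $\dot\xi$ and $\dot\eta$. Lemma 4 gives the statement about safe sets, and $\mathcal S_k(\mathcal A')$ is rotation invariant. ∎

### C. The Circular Orbit

**Lemma 6 (Zigzag measure, after [8]).** *Let $\mathcal C$ be the circle $|z-\lambda|=1$, and let $1\le k<k_-$. Put $D(s)=|ae^{is}-\lambda|$ and*

$$W(s)=\sqrt{\big(D(s)^2-(1-R)^2\big)\big((1+R)^2-D(s)^2\big)}.$$

*Then $W>0$, and the hypothesis of Lemma 5 holds with*

$$u(s)=\frac1L\int_0^s\frac{dt}{W(t)},\qquad L=\frac1{2\pi}\int_0^{2\pi}\frac{dt}{W(t)}.\tag{12}$$

*Proof.* Move along $\mathcal C$ with $\dot r=i(r-\lambda)$. Let $s$ be either $\xi$ or $\eta$, and put $c=ae^{is}$. Differentiating $|r-c|=R$ gives

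$$\langle r-c,i(r-\lambda)\rangle=\dot s\,\langle r,ic\rangle.$$

The absolute value of the left side is twice the area of a triangle with sides $1,R,D(s)$. By Heron's formula, it equals $W(s)/2$. For either choice of $s$, we have $|\langle r,ic\rangle|=a\varrho\sin\Delta$ and $\dot s>0$. Hence $W(s)=2a\varrho\sin\Delta\,\dot s>0$, and $s$ runs through all angles. It follows that $\dot\eta/W(\eta)=\dot\xi/W(\xi)$, so $u(\eta)-u(\xi)$ is constant on $\mathcal C$. ∎

*Proof of Theorem 1.* For $k<k_-$, apply Lemmas 5 and 6.

For $k>k_+$, we have $P>(1+\lambda)^2$. Choose a smooth vector field that equals $-\lambda$ on $|z|\le1+\lambda$ and has compact support in $|z|<\sqrt P$. Its time-one map $F$ takes $\mathcal C$ to $|w|=1$. The maps $\Phi_\tau$ are ordinary rotations on $|z|\ge\sqrt P$, and they preserve the rest of $\mathcal A$. There, every heading belongs to $\mathcal S_k$ by (3). Thus $F$ is lossless.

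For $k_-\le k\le k_+$, Lemma 3 gives $K^*(k)\ge k_+$. Monotonicity gives $K^*(k)\le K^*(K)=K$ for every $K>k_+$. ∎

### D. Transformations of the Whole Disc

The Möbius transformation is also defined inside the orbit. Imposing this requirement changes the range in which a lossless transformation exists.

For any concentric transformation, we may assume after complex conjugation that $U(s)=\arg F(\mu e^{is})$ is a lift. Then $\Phi_\tau$ acts on the angles of $\mathcal C'$ by

$$G_\tau(s)=U^{-1}(U(s)+\tau).\tag{13}$$

**Theorem 3 (Whole disc).** *Let $\mathcal C$ be the circle $|z-\lambda|=1$, and let $k\ge1$. Consider $C^1$ diffeomorphisms of $|z|\le\mu$ onto itself that take $\mathcal C$ to a circle centered at $0$. One of them makes all of $\mathcal S_k$ rotation invariant if and only if $k<2/\mu$ or $k>k_+$.*

*Proof.* *(Sufficiency.)* For $k>k_+$, use the time-one map above.

For $k<2/\mu$, we have $P<0$ and $k<k_-$. Formula (11) defines a diffeomorphism of the closed band $0\le\eta-\xi\le2\pi$ onto itself. Smoothness at its inner boundary follows by the same evenness argument, applied to $\pi-\Delta$ and $\pi-h$. This map preserves $\mathcal S_k$ by Lemma 4.

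Replacing $u(s)$ by $(1-t)s+tu(s)$ gives a smooth isotopy from the identity. Its velocity field is tangent to both boundary circles. Extend this field smoothly to $|z|\le R-a$ and integrate it. No pose of $\mathcal S_k$ lies over that inner disc, so the extended map has the required property.

*(Necessity.)* Suppose that such a map exists and $2/\mu\le k\le k_+$.

If $P>0$, the positions at which every heading lies in $\mathcal S_k$ form the disc $|z|<\sqrt P$. Its boundary is invariant under $\Phi_\tau$, and is therefore a single orbit of this flow. So is $\mathcal C$. Distinct orbits are disjoint and nested, and $k\le k_+$, so $\sqrt P<1-\lambda$. If $P=0$, the origin is invariant, being the only interior position with no heading in $\mathcal S_k$. Here $\mu\le2$, so $\lambda<1$. In both cases, $k<k_-$ and $\mathcal B$ is invariant.

The maps $\Phi_\tau$ preserve the boundary headings of $\mathcal S_k$. By continuity in $\tau$, they preserve each of the line fields $\dot\xi=0$ and $\dot\eta=0$. Following their integral curves to $\mathcal C'$ shows that

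$$\Phi_\tau(\xi,\eta)=(G_\tau(\xi),G_\tau(\eta)).$$

Invariance of $\mathcal B=\{0\le\eta-\xi<2\Delta_0\}$ implies that every $G_\tau$ commutes with $s\mapsto s+2\Delta_0$. Invariance of $\mathcal C$ implies that every $G_\tau$ commutes with $T_k$. By (13), both maps become translations in the coordinate $U$, so they commute with each other. Hence $\mathcal C$ is invariant under rotation about the origin by $2\Delta_0\in(0,\pi]$. This contradicts $\lambda>0$. ∎

## VI. Control Design in the Transformed Plane

Let $\mathcal C$ be circular, let $1\le k<k_-$, and use (11) and (12). These formulas also apply in a collar just inside $\mathcal C$. We design on $\mathcal S_k^+$. On $\mathcal S_k^-$, which is disjoint from it over $\mathcal B$, we use the mirror image of the design in the real axis.

By Lemma 4, $\dot\psi>0$ and the slope $p=dh/d\psi$ ranges over $(-1,1)$. The geofence is $h=0$, and the orbit is $h=\delta$. We prescribe

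$$\frac{dp}{d\psi}=(1-p^2)\Big(\frac1h-\frac1\delta\Big)-\frac{\kappa p}{\delta},\qquad\kappa\ge1.\tag{14}$$

The right side does not involve $\psi$, so the family of closed-loop paths is rotation invariant in the transformed plane.

To recover the actual input, put $q=d\Delta/d\phi=\tan\chi/\tan\beta$ and $m=u''/(u')^2$. Differentiating $\theta=\phi+\pi/2+\chi$ and using (8) gives

$$\omega=\dot\phi+\cos^2\chi\Big(\dot q\tan\beta+\frac{a\cos\Delta}{R\cos^3\beta}\,q^2\dot\phi\Big).\tag{15}$$

The two slopes are related by

$$\frac{1+p}{1-p}=\frac{u'(\eta)}{u'(\xi)}\cdot\frac{1+q}{1-q}.$$

Its logarithmic derivative shows that (14) is equivalent to

$$\dot q=(1-q^2)\dot\psi\left[\frac1h-\frac1\delta-\frac{\kappa p}{\delta(1-p^2)}-\frac{(1+p)m(\eta)-(1-p)m(\xi)}2\right].\tag{16}$$

Here

$$\dot\phi=\frac{\cos\chi}{\varrho},\qquad\dot\psi=\frac{(1+q)u'(\eta)+(1-q)u'(\xi)}2\,\dot\phi.\tag{17}$$

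Thus (15)–(17) define a smooth static feedback.

**Theorem 4 (Closed loop).**

*(a) Let $1\le k<k_-$. For all sufficiently large $\kappa$, every closed-loop motion starting in $\mathcal S_k(\mathcal A)$ remains in $\mathcal S_k$ and converges to the set of tangent poses of $\mathcal C$.*

*(b) Fix $0<\lambda<1$ and $1<k<(1+\lambda)/(2\lambda)$. There are $\kappa,C,\varepsilon_0>0$, depending only on $\lambda$ and $k$, with the following property. For every gap $0<\varepsilon\le\varepsilon_0$, the conclusion of (a) holds and $|\omega|\le C$ along all these motions.*

*Proof.* (a) Consider the BLF

$$V=-\frac12\ln(1-p^2)+\frac h\delta-1-\ln\frac h\delta.$$

Its sublevel sets are compact in $\{h>0,\ |p|<1\}$, and (14) gives

$$\frac{dV}{d\psi}=-\frac{\kappa p^2}{\delta(1-p^2)}.$$

By LaSalle's principle, $(h,p)\to(\delta,0)$ as $\psi\to\infty$.

While $h\ge\delta$, the quantity $p+\kappa h/\delta$ is nonincreasing. At $h=\delta$, it is less than $1+\kappa$. A first arrival at $h=\delta(1+1/\kappa)$ would have $p\ge0$, which is impossible. Thus $h<\delta(1+1/\kappa)$ throughout. It follows that $\eta\le T_k(\xi)+2\delta/(\kappa\min u')$, and so

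$$\Delta\le\max_{\mathcal C}\Delta+\frac{\delta}{\kappa\min u'}.\tag{18}$$

Fix $\varrho_1\in(\varrho_0,1-\lambda)$. For large $\kappa$, (18) keeps the path in $\varrho\ge\varrho_1$, where the coordinates are valid and $\cos\beta$ has a positive lower bound. Since $|\chi|<\beta$, (17) bounds $\dot\psi$ above and below by positive constants. The motion therefore exists for all $t\ge0$, and $\psi\to\infty$.

(b) See Appendix B. ∎

**Remark 1 (Meaning of the comparison).** In the setting of part (b), the turn rate is bounded by $C$ on the uniform set $\mathcal S_k(\mathcal A)$. By Theorem 2, every controller needs a turn rate of order at least $1/\varepsilon$ somewhere on any Möbius-uniform set containing it. This lower bound concerns guarantees over uniform sets, and does not restrict designs that give up that symmetry. The constant $C$ may exceed $k$. Lemma 2(b) attains $k$ itself, but by an open-loop maneuver.

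## VII. Noncircular Orbits

Return to Assumption 1, and write $\nu(k)=\nu(T_k)$. By (9), $\Delta$ is strictly decreasing in $k$ at each point of $\mathcal C$.

Let $k<K<k_-$, and choose the point of $\mathcal C$ with $\xi_K=s$. At that point $\xi_k<s$, so

$$T_K(s)=\eta_K<\eta_k=T_k(\xi_k)<T_k(s).\tag{19}$$

Thus $\nu$ is nonincreasing. It is also continuous, because $T_k$ depends continuously on $k$. An interval on which $\nu$ is constant is called a mode-locking interval.

**Theorem 5 (Cost and mode locking).** *Under Assumption 1, let*

$$\bar k=\sup\{K\in[k,k_-):\nu(K)=\nu(k)\}.$$

*Then $K^*(k)\ge\bar k$, with equality if $\bar k<k_-$.*

*Proof.* *(Lower bound.)* Suppose that $K_F(k)<K<K'<\bar k$. By (5), each $\Phi_\tau$ maps $\mathcal S_k(\mathcal A)$ into $\mathcal S_K$. Over $\mathcal A$, the sets $\mathcal S_K^\pm$ are disjoint and open. Continuity in $\tau$ shows that $\Phi_\tau$ maps the part of $\mathcal S_k^+$ over $\mathcal A$ into $\mathcal S_K^+$.

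Start at angle $s$ on $\mathcal C'$, follow the arc $\xi_k=s$ to $\mathcal C$, and return to $\mathcal C'$ along $\eta_k=T_k(s)$. By (10), this path lies in $\mathcal A$. Away from its endpoints, its headings lie in the closure of $\mathcal S_k^+$. By Lemma 4, $\xi_K$ and $\eta_K$ are nondecreasing along its image under $\Phi_\tau$.

On the universal cover, the image starts at angle $G_\tau(s)$, meets $\mathcal C$ at a point $z$, and ends at angle $G_\tau(T_k(s))$. Therefore

$$G_\tau(T_k(s))\ge\eta_K(z)=T_K(\xi_K(z))\ge T_K(G_\tau(s)).$$

Write $\widehat T=U\circ T\circ U^{-1}$. Since $s$ and $\tau$ are arbitrary, (13) gives

$$\max(\widehat T_K-\mathrm{id})\le\min(\widehat T_k-\mathrm{id}).$$

By (1) and (19),

$$2\pi\nu(K')\le\max(\widehat T_{K'}-\mathrm{id})<\max(\widehat T_K-\mathrm{id})\le2\pi\nu(k).$$

This contradicts $k<K'<\bar k$.

*(Upper bound.)* Let $\bar k<K<k_-$. Then $\nu(K)<\nu(\bar k)$, so $\nu(K')$ is Diophantine for some $K'\in(\bar k,K)$. Lemmas 1 and 5 give a lossless transformation at the limit $K'$. Hence $K^*(k)\le K'<K$. Let $K\downarrow\bar k$. ∎

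Together, Theorems 1 and 5 show that a circular orbit has no mode-locking interval of positive length. This is the role of the zigzag porism: it makes every limit in $[1,k_-)$ lossless.

## VIII. Illustrative Examples

**Example 1 (The circles used in [4]).** Take $\lambda=1/2$ and $\mu=\sqrt{5/2}$. Then $N\approx19.73$, $k_-\approx1.405$ and $k_+\approx12.65$. Theorems 1 and 2 give the following values.

| Limit $k$ | Möbius cost $K_f(k)$ | Optimal cost $K^*(k)$ |
|---|---|---|
| 1.2 | 11.83 | 1.2 |
| 2 | 27.61 | 12.65 |
| 15 | 284.1 | 15 |

Since $1.2<2/\mu$, the nearly tenfold improvement in the first row is attained by a transformation of the whole disc.

**Example 2 (A nearly circular orbit with a loss).** Take $\mu=3/2$ and the orbit $\varrho=1+0.01\cos3\phi$. Its absolute curvature is at most

$$\frac1\varrho+\frac{2(\varrho')^2}{\varrho^3}+\frac{|\varrho''|}{\varrho^2}<1.11,$$

while $k_->2.3$. The map $T_k$ commutes with translation by $2\pi/3$. If $\Delta=\pi/3$ somewhere on the orbit, iteration therefore gives $\nu(k)=1/3$. Otherwise, (1) excludes this value.

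By (8), $\Delta=\pi/3$ means $k=(2\mu-\varrho)/(\mu^2-\mu\varrho+\varrho^2)$, which decreases on $[0.99,1.01]$. Theorem 5 gives

$$K^*(k)=\frac{20100}{17451}\approx1.152\qquad\text{for}\qquad1.134\approx\frac{19900}{17551}\le k\le\frac{20100}{17451}.$$

## IX. Conclusion and Further Remarks

For a circular orbit, the turn-rate cost of making the constraints uniform between the orbit and the geofence is determined for all $k\ge1$. Below $k_-$ and above $k_+$, the loss caused by the Möbius transformation can be removed entirely. Between these thresholds, every transformation costs at least $k_+$, and this bound is sharp.

We have not determined the exact whole-disc cost for $2/\mu\le k<k_-$, the least constant $C$ attainable by a symmetric feedback, or the cost in Theorem 5 when $\bar k=k_-$.

## Appendix A: Proof of Lemma 2

(a) A pose of $\mathcal S_k$ and its reverse can both follow the same turning circle forever.

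For the converse, put $x=\langle r,e^{i\theta}\rangle$. Either the pose or its reverse has $x\ge0$. It suffices to show that a $k$-viable pose with $x\ge0$ lies in $\mathcal S_k$. Along (2),

$$\tfrac{d}{dt}|r|^2=2x,\qquad\dot x=1-\omega y,\qquad\dot y=\omega x.$$

Define

$$H=|r|^2-P-2R|y|=x^2+(|y|-R)^2-a^2.$$

Then $\mathcal S_k=\{H<0\}$, and $H$ is nondecreasing while $x\ge0$. Suppose that a motion with $|\omega|\le k$ stays inside $\mathcal C'$, with $H(0)\ge0$ and $x(0)\ge0$.

If $x=0$ and $H\ge0$, then $|y|=|r|<R+a$ forces $|y|\le R-a<R$. Near such a time, $x$ is strictly increasing. Hence $x>0$ for small positive times, and $x$ has no first positive zero. Thus $x>0$ for all $t>0$.

Since $|r|$ is bounded, $x$ is integrable. It is also Lipschitz, so $x\to0$. Consequently, $|r|$ and $|y|$ have a common limit $\ell$. The inequality $H\ge0$ leaves two cases.

- If $\ell\le R-a$, then $\dot x$ eventually exceeds a positive constant.
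- If $\ell=\mu$, then $H\to0$, so $H\equiv0$. This forces $\omega=k\operatorname{sgn}y$ for almost all large $t$. At those times, $\dot x=1-k|y|\to1-k\mu<0$.

Both cases contradict $x\to0$.

(b) By reflection, assume that the pose lies in $\mathcal S_k^+$. Put $c=r+iRe^{i\theta}$. Turn left at rate $k$ until the heading points along $\lambda-c$, and then go straight until $c=\lambda$. Since $\lambda<\mu-1\le a$, convexity gives $|c|<a$ throughout. The robot is now tangent to the circle of radius $R$ about $\lambda$. A left semicircle of radius $(1+R)/2\ge R$ takes it tangentially to $\mathcal C$ within $|z-\lambda|\le1$. ∎

## Appendix B: Proof of Theorem 4(b)

Put $M=\max|m|$ and $E=e^{4M\delta}$. Since $d(\ln u')/du=m$ and $h\le2\delta$, any two values of $u'$ on $[\xi,\eta]$ have ratio at most $E$. Both $h/\Delta$ and $\dot\psi/\dot\phi$ are such values. Therefore

$$\Delta\dot\psi\le Eh\dot\phi,\qquad\frac{1-q^2}{1-p^2}=\frac{(\dot\psi/\dot\phi)^2}{u'(\xi)u'(\eta)}\le E^2.$$

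Equation (16) now gives $\Delta|\dot q|\le E(1+2\kappa E^2+2M\delta)\dot\phi$. Also, $\tan\beta\le a\Delta/(R\cos\beta)$ and $\dot\phi\le1/\varrho_1$. By (15),

$$|\omega|\le\frac1{\varrho_1}\left[1+\frac a{R\cos^3\beta}+\frac{aE(1+2\kappa E^2+2M\delta)}{R\cos\beta}\right].\tag{20}$$

It remains to bound the right side as $\varepsilon\to0$. All constants below depend only on $\lambda$ and $k$.

At $\varepsilon=0$, we have $k_-=(1+\lambda)/(2\lambda)>k$ and $R-a=2R-1-\lambda<1-\lambda$. Thus $\varrho_0<1-\lambda$. By continuity, one $\varrho_1\in(\varrho_0,1-\lambda)$ serves for all $\varepsilon$ in a small interval $[0,\varepsilon_0]$. By compactness, $\cos\beta$ on $[\varrho_1,\mu]$ and the difference $\Delta|_{\varrho=\varrho_1}-\Delta|_{\varrho=1-\lambda}$ have positive lower bounds.

By (12),

$$M\delta=L\delta\max|W'|,\qquad\delta/\min u'=L\delta\max W.\tag{21}$$

The function $Z=W^2$ is a nonnegative trigonometric polynomial of degree two with bounded coefficients. Taylor's formula gives $(Z')^2\le2Z\max|Z''|$. Hence $W$ and $W'$ are uniformly bounded.

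Evaluating $h=\delta$ at the point $1+\lambda$ of $\mathcal C$ gives

$$L\delta=\int_0^{\Delta_*}\frac{ds}{W(s)},$$

where $\Delta_*$ is the value of $\Delta$ at that point. By (9), $\Delta_*=O(\sqrt\varepsilon)$. Furthermore, $a-\lambda\le D\le a+\lambda$ implies

$$D^2-(1-R)^2\ge2\varepsilon(1-R),\qquad1+R-D\ge2(R-\lambda)-\varepsilon.$$

The hypotheses give $\lambda<R<1$. Thus $W\ge c\sqrt\varepsilon$ for some $c>0$ and all small $\varepsilon$, so $L\delta=O(1)$.

Both quantities in (21) are therefore bounded. By (18), a single gain $\kappa$ keeps $\varrho\ge\varrho_1$ for all small gaps. For this gain, (20) is uniformly bounded. ∎
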